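# On Proximity of Trial Subspaces with Prescribed Ritz Values: A Dimension-Free Converse Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Close trial subspaces generate close Ritz values. We study the converse question: if the Ritz values are perturbed, are the new numbers attained nearby?

Let $A$ be a real symmetric or Hermitian matrix. Perturb its Ritz values on an arbitrary trial subspace, subject only to the Cauchy interlacing inequalities, and let $\delta$ be the sum of the absolute changes. We prove that, for every $\omega>0$, the new numbers are the exact Ritz values of a matrix that has the same eigenvalues as $A$ and lies within Frobenius distance $\sqrt{C\omega\delta}$ of $A$, on a subspace whose projector lies within Frobenius distance $\sqrt{C\delta/\omega}$ of the original one. The constant $C$ is absolute, although our value for it is large. It does not depend on the dimensions, the spread of the spectrum, or the eigenvalue gaps.

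Taking $\omega$ to be the smallest gap between distinct eigenvalues, one may keep the matrix fixed. Taking $\omega$ to be the spread, one may keep the subspace fixed. The bounds are optimal up to the constant, and no dimension-free bound of this kind holds if $\delta$ is replaced by an $\ell_p$ norm with $p>1$.

*Key words:* Rayleigh–Ritz method, Ritz values, interlacing, inverse eigenvalue problem, backward error, angles between subspaces

*MSC:* 65F15, 15A29, 15A42

## 1 Introduction

Let $A\in\mathbf F^{n\times n}$ be a Hermitian matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, where $\mathbf F=\mathbf R$ or $\mathbf C$. In the real case, "Hermitian" and "unitary" mean symmetric and orthogonal. We write $L=\lambda_1-\lambda_n$ for the spread of $A$ and, if $L>0$, $\gamma$ for the smallest distance between distinct eigenvalues. The scalar product is $(x,y)=x^*y$. The spectral, Frobenius and trace norms are denoted by $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

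Let $\mathcal X$ be a trial subspace spanned by the orthonormal columns of $X\in\mathbf F^{n\times m}$. The Ritz values $\alpha_1\ge\dots\ge\alpha_m$ of $A$ on $\mathcal X$ are the eigenvalues of $X^*AX$. If $\mathcal Y$ is another $m$-dimensional subspace, the orthogonal projectors and the principal angles are related by
$$\|P_{\mathcal X}-P_{\mathcal Y}\|_F^2=2\sum_{j=1}^m\sin^2\angle_j\{\mathcal X,\mathcal Y\}.$$

Knyazev and Argentati [10] showed that the Ritz values $\beta_1\ge\dots\ge\beta_m$ on $\mathcal Y$ satisfy $\max_j|\alpha_j-\beta_j|\le L\|P_{\mathcal X}-P_{\mathcal Y}\|_2$. They extended this bound to unitarily invariant norms with an extra factor $\sqrt2$, which they removed in [11]. In particular,
$$\sum_{j=1}^m|\alpha_j-\beta_j|\le L\sum_{j=1}^m\sin\angle_j\{\mathcal X,\mathcal Y\}.\tag{1}$$
Refinements are given in [1, 12].

Inequality (1) cannot be reversed literally, since distant subspaces may have the same Ritz values. A converse must start from the numbers $\beta_j$ and look for a suitable subspace. By the theorems of Cauchy and of Fan and Pall [7], the numbers $\beta_1\ge\dots\ge\beta_m$ are the Ritz values of $A$ on some subspace if and only if
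$$\lambda_j\ge\beta_j\ge\lambda_{j+n-m},\qquad j=1,\dots,m.\tag{2}$$
We call such a list *admissible*. The Fan–Pall theorem does not say whether the subspace can be found near $\mathcal X$.

Our main result is the following. For every admissible list and every $\omega>0$, there are a matrix $\tilde A$ unitarily similar to $A$ and a subspace $\mathcal Y$ on which $\tilde A$ has exactly the Ritz values $\beta_j$, such that
$$\frac1\omega\|A-\tilde A\|_F^2+\omega\|P_{\mathcal X}-P_{\mathcal Y}\|_F^2\le C\sum_{j=1}^m|\alpha_j-\beta_j|,\tag{3}$$
where $C$ is an absolute constant.

The parameter $\omega$ divides the perturbation between the matrix and the subspace. The choice $\omega=\gamma$ leads to a subspace $\mathcal Y$ on which $A$ itself has the Ritz values $\beta_j$, with
$$\sum_{j=1}^m\sin^2\angle_j\{\mathcal X,\mathcal Y\}\le\frac{3C}{2\gamma}\sum_{j=1}^m|\alpha_j-\beta_j|.\tag{4}$$
This is a converse of (1). The choice $\omega=L$ leads to a matrix $\hat A$, unitarily similar to $A$, that has the Ritz values $\beta_j$ on $\mathcal X$ itself, with
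$$\|A-\hat A\|_F^2\le3CL\sum_{j=1}^m|\alpha_j-\beta_j|.\tag{5}$$

One special case is classical. Suppose that $\beta_j=\lambda_j$ for all $j\le m$ and $\lambda_m>\lambda_{m+1}$. Then $\mathcal Y$ must be the dominant invariant subspace, and
$$\sum_{j=1}^m\sin^2\angle_j\{\mathcal X,\mathcal Y\}\le\frac{1}{\lambda_m-\lambda_{m+1}}\sum_{j=1}^m(\lambda_j-\alpha_j);\tag{6}$$
see [14] for estimates of this type. For general admissible lists in the complex case, the qualitative fact that nearby Ritz values are attained on nearby subspaces follows from the openness of moment maps [9].

The closest quantitative results known to us concern the diagonal of a matrix. Chen and Li [4] and Tam [15] prove square-root bounds for the Schur–Horn theorem, with constants that depend on the matrix. The dependence on the dimension for diagonals of projectors is the subject of the Paulsen problem [8, 16]. We are not aware of an earlier dimension-free bound for arbitrary admissible Ritz values.

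Estimate (3) has a backward error interpretation. Approximate Ritz values that respect interlacing are exact for nearby data with unchanged eigenvalues. Because (3) contains neither $n$ nor $L$, it extends to semibounded operators with compact resolvent. It also gives uniform stability, up to a change of basis, for recovering a matrix from its spectrum and that of a principal submatrix of order $n-1$.

Neither subspace in (3) is assumed to be close to an invariant one. Eigenvalues and Ritz values may be multiple or clustered, and equalities in (2) are allowed. Our proof gives $C=10^{10}$, so the result concerns the form of the bound and is not meant for numerical use as it stands.

In Section 2 we show how to raise the Rayleigh quotient of one basis vector when this vector is an eigenvector. In Section 3 we show that Ritz vectors whose Ritz values resist first-order correction can be turned into eigenvectors at a quadratic cost. Section 4 combines these facts to prove (3) and derives its consequences. Section 5 treats sharpness.

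## 2 Raising a Single Rayleigh Quotient

For a Hermitian matrix $M$, let $\lambda_j(M)$ be its $j$th largest eigenvalue. We use the Lidskii–Mirsky inequalities [2]
$$\sum_j|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|_{\rm tr},\qquad\sum_j|\lambda_j(M)-\lambda_j(M')|^2\le\|M-M'\|_F^2,\tag{7}$$
and the inequality $\|ST\|_{\rm tr}\le\|S\|_F\|T\|_F$. We write $[S,T]=ST-TS$ and abbreviate $M-tI$ to $M-t$.

A *pair* $(M,X)$ consists of a Hermitian $M\in\mathbf F^{n\times n}$ and a matrix $X\in\mathbf F^{n\times m}$ with orthonormal columns. For a pair we put $P=XX^*$ and $Q=I-P$. We compare pairs by the pseudometric
$$d\big((M,X),(M',X')\big)=\big(\|M-M'\|_F^2+\|P-P'\|_F^2\big)^{1/2}.$$

The first lemma finds a direction in which to rotate a basis vector. It uses a dimension count of the kind familiar from proofs of the interlacing inequalities. The matrix $N$ will record the changes already made to the pair.

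**Lemma 1** *Let $(M,X)$ be a pair, let $N$ be positive semidefinite, and let $1\le j\le m$, $\alpha\in\mathbf R$ and $\sigma>0$. Suppose that*
$$\begin{gathered}\lambda_j(X^*(M+N)X)\le\alpha+0.1\sigma,\qquad\lambda_j(M-N)\ge\alpha+0.9\sigma,\\ \lambda_j(M-Q+N)-\lambda_j(M-Q-N)\le0.1\sigma.\end{gathered}\tag{8}$$
*Then there are a number $t\in(\alpha,\alpha+0.8\sigma]$, which is not an eigenvalue of $M$, and a unit vector $z$, such that $c=(M-t)z$ and $a=(z,c)$ satisfy*
$$X^*c=0,\qquad a\ge\frac{\sigma}{20}+\frac12(z,Nz)+\min\{\|c\|^2,\|Qz\|^2\}.\tag{9}$$

**PROOF.** Put $N_\sigma=N+0.1\sigma I$. We distinguish two cases.

Suppose first that $\lambda_j(M-Q-N)\ge\alpha+0.4\sigma$. Choose $t\in[\alpha+0.2\sigma,\alpha+0.3\sigma]$ outside the spectrum of $M$. By this assumption and the first inequality in (8), there are a $j$-dimensional subspace $\mathcal V$ of $\mathbf F^n$ and an $(m-j+1)$-dimensional subspace $\mathcal W$ of the range of $X$ such that
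$$(v,(M-t)v)\ge\|Qv\|^2+(v,N_\sigma v),\qquad(w,(M-t)w)\le-(w,N_\sigma w)$$
for all $v\in\mathcal V$ and $w\in\mathcal W$.

The system $X^*(M-t)(v-w)=0$ has $m$ equations and $m+1$ unknowns, so it has a solution with $v,w$ not both zero. Put $z=v-w$. Then $X^*c=0$, $(w,c)=0$ and $Qz=Qv$. Expanding $v=z+w$ gives
$$a=(v,(M-t)v)-(w,(M-t)w)\ge\|Qz\|^2+(v,N_\sigma v)+(w,N_\sigma w).$$

In the remaining case, (8) gives $\lambda_j(M-Q+N)\le\alpha+0.5\sigma$. Choose $t\in[\alpha+0.6\sigma,\alpha+0.8\sigma]$ outside the spectrum of $M$. There are now subspaces $\mathcal V$ and $\mathcal W$ of $\mathbf F^n$, of dimensions $j$ and $n-j+1$, on which
$$(v,(M-t)v)\ge(v,N_\sigma v),\qquad(w,(M-Q-t)w)\le-(w,N_\sigma w).$$

The system $(M-t)v=(M-Q-t)w$ has $n$ equations and $n+1$ unknowns. Take a nontrivial solution and put $z=v-w$. Then $c=-Qw$, so $X^*c=0$ and $(w,c)=-\|c\|^2$. Expanding $v=z+w$ gives
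$$a=\|c\|^2+(v,(M-t)v)-(w,(M-Q-t)w)\ge\|c\|^2+(v,N_\sigma v)+(w,N_\sigma w).$$

In both cases $a>0$, and hence $z\ne0$. Since $(v,N_\sigma v)+(w,N_\sigma w)\ge\frac12(z,N_\sigma z)$, normalizing $z$ gives (9). □

The two terms under the minimum in (9) correspond to rotating the matrix and to rotating the subspace. The next lemma performs the rotation. It bounds the growth of the *squared* distance from a reference pair, so that the costs of many rotations add up without a factor depending on their number. We denote the coordinate vectors of $\mathbf F^m$ by $e_j$.

**Lemma 2** *Let $(M,X)$ and $(M^\circ,X^\circ)$ be pairs, and put*
$$E=M-M^\circ,\qquad F=P-P^\circ,\qquad N=E^2+F^2.$$
*Suppose that the $j$th column $x$ of $X$ satisfies $Mx=M^\circ x=\alpha x$, and that (8) holds for some $\sigma>0$. Then there is a pair $(M',X')$, with $M'$ unitarily similar to $M$, that has the following properties.*

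*(a) If $l\ne j$ and the $l$th column of $X$ is an eigenvector of $M$, then it is also the $l$th column of $X'$, and it is an eigenvector of $M'$ with the same eigenvalue.*

*(b) The matrix $D=X'^*M'X'-X^*MX$ satisfies $\|\sigma e_je_j^*-D\|_{\rm tr}\le\sigma-\sigma/2000$.*

*(c) $d((M',X'),(M^\circ,X^\circ))^2\le d((M,X),(M^\circ,X^\circ))^2+\sigma$.*

**PROOF.** Take $t,z,c,a$ from Lemma 1. If $y$ lies in the range of $X$ and $My=\mu y$, then $(\mu-t)(y,z)=(y,c)=0$. Thus $z$ is orthogonal to every such $y$, and in particular to $x$.

Put $b=t-\alpha$ and $s=\sigma/1000$. By (9),
$$0<b\le16a,\qquad s\le a/50,\qquad\|Ez\|^2\le2a,\qquad\|Fz\|^2\le2a.$$
Let $\theta\in(-\pi/2,\pi/2)$ satisfy $a\sin^2\theta=s$. Its sign will be chosen below. Let $R$ be the rotation defined by
$$Rx=x\cos\theta+z\sin\theta,\qquad Rz=z\cos\theta-x\sin\theta,$$
which acts as the identity on $\{x,z\}^\perp$. We take either $(M',X')=(R^*MR,X)$ or $(M',X')=(M,RX)$. Both choices satisfy (a), and they give the same matrix $D$.

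To prove (b), put
$$h=x\cos\theta-z\sin\theta,\qquad f=x\sin\theta+(\cos\theta-1)z.$$
Then $R=I+x(h-x)^*+zf^*$. The matrix $M+bxx^*-t$ annihilates $x$ and maps $z$ to $c$. Therefore
$$S:=R^*MR-M=cf^*+fc^*+aff^*+b(xx^*-hh^*).\tag{10}$$
Since $X^*c=0$,
$$\sigma e_je_j^*-D=X^*\big((\sigma-b-s)xx^*+bhh^*+(sxx^*-aff^*)\big)X.$$
Here $\sigma-b-s>0$. The inequality $1-\cos\theta\le\sin^2\theta$ gives
$$\|sxx^*-aff^*\|_{\rm tr}\le a(2|\sin\theta|^3+\sin^4\theta)\le3s|\sin\theta|\le s/2.$$
Hence $\|\sigma e_je_j^*-D\|_{\rm tr}\le\sigma-s/2$, which is (b).

It remains to make the choices so that (c) holds. A bar will denote the average over the two signs of $\theta$.

Suppose that $\|c\|^2\le a$. Then we take $(M',X')=(R^*MR,X)$. Since $a\le\|c\|$, we have $a\le1$ and $s\le1/50$. From (10) and $\|f\|^2\le2\sin^2\theta$ we obtain
$$\|S\|_F\le2\sqrt{2s}+2s+16\sqrt{2s}\le26\sqrt s.$$
Moreover,
$$\overline S=(\cos\theta-1)(cz^*+zc^*)+(a+b)\sin^2\theta\,xx^*+\big(a(1-\cos\theta)^2-b\sin^2\theta\big)zz^*.$$
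The last coefficient is at most $16s$ in absolute value, and $Ex=0$. Thus
$$|\operatorname{tr}(E\overline S)|\le2\sin^2\theta\,\|c\|\,\|Ez\|+16s\|Ez\|\le18\sqrt2\,s\le26s.$$
For at least one sign of $\theta$, it follows that
$$\|E+S\|_F^2\le\|E\|_F^2+52s+676s\le\|E\|_F^2+\sigma.$$

Otherwise, (9) shows that $u=Qz$ satisfies $\|u\|^2\le a$, and we take $(M',X')=(M,RX)$. Put $g=Rz-z$. Then $RQ=Q+gu^*$, so
$$S':=P'-P=Q-RQR^*=-(gu^*+ug^*+\|u\|^2gg^*).$$
We have $\|u\|^2\|g\|^2\le\min\{2s,1\}$, and therefore $\|S'\|_F^2\le18s$. Since $\overline g=(\cos\theta-1)z$ and $\|F\|_2\le1$,
$$|\operatorname{tr}(F\overline{S'})|\le2\sin^2\theta\,\|u\|\,\|Fz\|+2s\le5s.$$
For at least one sign of $\theta$, we get $\|F+S'\|_F^2\le\|F\|_F^2+28s$. This proves (c). □

## 3 Turning Ritz Vectors into Eigenvectors

Lemma 2 applies only to Ritz vectors that are exact eigenvectors. We now reduce to this case. Fix $A$ and a list $\beta_1\ge\dots\ge\beta_m$. Let $\mathcal S$ be the compact set of pairs $(M,X)$ with $M$ unitarily similar to $A$, and define
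$$\Delta(M,X)=\sum_{j=1}^m|\lambda_j(X^*MX)-\beta_j|.$$
Neither $\Delta$ nor $d$ depends on the choice of an orthonormal basis in the range of $X$.

**Lemma 3** *Let $\tau>0$, and suppose that $(M,X)\in\mathcal S$ satisfies*
$$\Delta(M,X)\le\Delta(M',X')+\tau\,d\big((M,X),(M',X')\big)\quad\text{for all }(M',X')\in\mathcal S.\tag{11}$$
*Let the columns $x_j$ of $X$ be Ritz vectors with Ritz values $\alpha_1\ge\dots\ge\alpha_m$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{x_j:\beta_j>\alpha_j\}$. Then there are Hermitian matrices $G$ and $H$ such that*
$$[G,M]=0,\quad H\Pi=\Pi,\quad HQ=0,\quad\|H-G\|_F\le\tau,\quad\|QM\Pi\|_F\le\tau.\tag{12}$$

**PROOF.** By (7),
$$\Delta(M',X')\le\|\operatorname{diag}(\beta)-X'^*M'X'\|_{\rm tr},\tag{13}$$
with equality at $(M,X)$. Let $\mathcal K$ be the set of Hermitian $m\times m$ matrices $K$ such that
$$\|K\|_2\le1,\qquad\operatorname{tr}\big(K\operatorname{diag}(\beta-\alpha)\big)=\Delta(M,X).$$
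This nonempty compact convex set is the subdifferential of the trace norm at $\operatorname{diag}(\beta-\alpha)$. The one-sided derivative of the trace norm at this point in a Hermitian direction $B$ is thus $\max_{K\in\mathcal K}\operatorname{tr}(KB)$.

For $K\in\mathcal K$, put $H=XKX^*$. Let $G$ be the block diagonal part of $H$ with respect to the eigenspaces of $M$. Define the real-linear map
$$\Lambda(K)=(H-G,\ \sqrt2\,QMH),$$
and equip its target space with the real Frobenius scalar product $\langle\cdot,\cdot\rangle$. Let $\xi=(Y,W)$ be the element of least norm in $\Lambda(\mathcal K)$. By convexity, $\langle\Lambda(K),\xi\rangle\ge\|\xi\|^2$ for every $K\in\mathcal K$.

The diagonal blocks of $Y$ vanish, so $Y=[Z,M]$ for some skew-Hermitian $Z$. Also, $W=QWP$. Consider the pairs
$$M_\varepsilon=e^{\varepsilon Z}Me^{-\varepsilon Z},\qquad X_\varepsilon=e^{\varepsilon(W-W^*)/\sqrt2}X,\qquad\varepsilon\ge0.$$
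Their distance from $(M,X)$ is $\varepsilon\|\xi\|+O(\varepsilon^2)$. For every $K\in\mathcal K$,
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\operatorname{tr}(KX_\varepsilon^*M_\varepsilon X_\varepsilon)=\operatorname{tr}(HY)+\sqrt2\operatorname{Re}\operatorname{tr}(HMW)=\langle\Lambda(K),\xi\rangle.$$
By (13), we obtain $\Delta(M_\varepsilon,X_\varepsilon)\le\Delta(M,X)-\varepsilon\|\xi\|^2+o(\varepsilon)$. Comparison with (11) gives $\|\xi\|\le\tau$.

Take the matrices $G$ and $H$ associated with a $K\in\mathcal K$ for which $\Lambda(K)=\xi$. If $\beta_j>\alpha_j$, the definition of $\mathcal K$ forces $K_{jj}=1$, and hence $Ke_j=e_j$. Therefore $H\Pi=\Pi$ and $QM\Pi=QMH\Pi$, and (12) follows. □

We next delete the residuals of these Ritz vectors. The resulting estimate resembles the quadratic residual bounds of [13]. It needs no gap in the spectrum of $M$, because the separation is supplied by $G$.

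**Lemma 4** *Let $(M,X)$ be a pair whose columns are Ritz vectors. Let $\Pi$ be the orthogonal projector onto the span of some of these columns, and suppose that (12) holds with Hermitian $G$ and $H$. Put*
$$T=QM\Pi,\qquad M^\circ=M-T-T^*.$$
*Then $X^*M^\circ X=X^*MX$, the selected columns are eigenvectors of $M^\circ$, and*
$$\|M^\circ-M\|_F\le\sqrt2\,\tau,\qquad\sum_{k=1}^n|\lambda_k(M^\circ)-\lambda_k(M)|\le12\tau^2.\tag{14}$$

**PROOF.** Since the selected columns are Ritz vectors, $M\Pi=\Pi M\Pi+T$. All the assertions except the last inequality follow directly. We also have $[M,\Pi]=T-T^*$.

Let $\Gamma$ be the spectral projector of $G$ for the interval $(1/2,\infty)$. It commutes with $M$, and (12) gives
$$\|\Gamma Q\|_F\le2\|GQ\|_F\le2\tau,\qquad\|(I-\Gamma)\Pi\|_F\le2\|(G-I)\Pi\|_F\le2\tau.$$
The skew-Hermitian matrix
$$Z=[\Pi,\Gamma]=(I-\Gamma)\Pi\Gamma-\Gamma\Pi(I-\Gamma)$$
therefore satisfies $\|Z\|_F\le2\sqrt2\,\tau$. Moreover,
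$$[M,Z]=[T-T^*,\Gamma]=[T,\Gamma]+[T,\Gamma]^*.$$
Taking the commutator with an orthogonal projector does not increase the Frobenius norm, so $\|[M,Z]\|_F\le\sqrt2\,\tau$.

The matrix $T-[T,\Gamma]=T\Pi(I-\Gamma)+\Gamma QT$ has trace norm at most $4\tau^2$. Hence
$$\|M^\circ-(M-[M,Z])\|_{\rm tr}\le8\tau^2.$$
Taylor's formula with integral remainder gives
$$\|e^ZMe^{-Z}-(M-[M,Z])\|_{\rm tr}\le\tfrac12\|[Z,[Z,M]]\|_{\rm tr}\le\|Z\|_F\|[M,Z]\|_F\le4\tau^2.$$
Since $e^ZMe^{-Z}$ has the same eigenvalues as $M$, inequality (7) completes the proof. □

## 4 Proximity of Trial Subspaces and of Matrices

We can now prove the main theorem. The initial minimization is the device used in Ekeland's variational principle [6].

**Theorem 5** *Let $A\in\mathbf F^{n\times n}$ be Hermitian, with Ritz values $\alpha_1\ge\dots\ge\alpha_m$ on an $m$-dimensional subspace $\mathcal X$. Let $\beta_1\ge\dots\ge\beta_m$ satisfy (2), and let $\omega>0$. Then there are a matrix $\tilde A$ unitarily similar to $A$ and an $m$-dimensional subspace $\mathcal Y$ such that the Ritz values of $\tilde A$ on $\mathcal Y$ are $\beta_1,\dots,\beta_m$, and*
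$$\frac1\omega\|A-\tilde A\|_F^2+\omega\|P_{\mathcal X}-P_{\mathcal Y}\|_F^2\le C\sum_{j=1}^m|\alpha_j-\beta_j|,\qquad C=10^{10}.$$

**PROOF.** Dividing $A$ and $\beta$ by $\omega$, we may assume that $\omega=1$. Let the columns of $X_0$ be an orthonormal basis of $\mathcal X$. Let $(M_1,X_1)$ minimize
$$\sqrt{\Delta(M,X)}+10^{-5}\,d\big((M,X),(A,X_0)\big)$$
over $\mathcal S$. Comparison with $(A,X_0)$ gives
$$d\big((M_1,X_1),(A,X_0)\big)^2\le10^{10}\Delta(A,X_0).$$
It therefore suffices to show that $\delta:=\Delta(M_1,X_1)$ vanishes.

Suppose that $\delta>0$. By minimality and the triangle inequality, every $(M',X')\in\mathcal S$ satisfies
$$\sqrt{\Delta(M',X')}\ge\sqrt\delta-10^{-5}\,d\big((M_1,X_1),(M',X')\big).$$
Consequently, $(M_1,X_1)$ satisfies (11) with
$$\tau=2\cdot10^{-5}\sqrt\delta.$$
We shall construct a pair that violates (11).

For the rest of the proof, $\alpha_j$ denotes the $j$th Ritz value of $(M_1,X_1)$, and the columns $x_j$ of $X_1$ are the corresponding Ritz vectors. Put $\sigma_j=\beta_j-\alpha_j$ and $J=\{j:\sigma_j>0\}$. Changing the signs of the matrices and of $\beta$, and reversing the order of the indices, preserves (2). We may therefore assume that
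$$\sum_{j\in J}\sigma_j\ge\delta/2.$$
Lemmas 3 and 4, applied to $(M_1,X_1)$, give a matrix $M^\circ$ that satisfies (14) with $M=M_1$, and
$$X_1^*M^\circ X_1=\operatorname{diag}(\alpha),\qquad M^\circ x_j=\alpha_jx_j\quad(j\in J).$$

We now apply Lemma 2 repeatedly, always with the reference pair $(M^\circ,X_1)$. Let $J_0\subseteq J$ be the set of indices already treated, and put $\rho=\sum_{j\in J_0}\sigma_j$. The current pair $(M,X)$ will have the following properties.

1. $M$ is unitarily similar to $M^\circ$.
2. For $j\in J\setminus J_0$, the $j$th column of $X$ is $x_j$, and $Mx_j=\alpha_jx_j$.
3. $X^*MX=\operatorname{diag}(\alpha)+\sum_{j\in J_0}D_j$, where $\|\sigma_je_je_j^*-D_j\|_{\rm tr}\le\sigma_j-\sigma_j/2000$.
4. $d((M,X),(M^\circ,X_1))^2\le\rho$.

These properties hold initially, with $J_0=\emptyset$ and $(M,X)=(M^\circ,X_1)$. We claim that another index can be treated whenever $\rho<\delta/125$.

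Let $N$ be as in Lemma 2. Property 4 says that $\operatorname{tr}N\le\rho$. For $j\le m$, put
$$\begin{aligned}\eta_j={}&|\lambda_j(X^*(M+N)X)-\alpha_j|+|\lambda_j(M-N)-\lambda_j|\\&+\lambda_j(M-Q+N)-\lambda_j(M-Q-N).\end{aligned}$$
Property 3 implies $\|D_j\|_{\rm tr}\le2\sigma_j$. By (7), (14) and property 1,
$$\sum_{j=1}^m\eta_j\le(2\rho+\rho)+(\rho+12\tau^2)+2\rho=6\rho+12\tau^2.$$
If $\rho<\delta/125$, this sum is less than $0.049\,\delta$, whereas
$$0.1\sum_{j\in J\setminus J_0}\sigma_j\ge0.1(\delta/2-\rho)>0.049\,\delta.$$
Hence $\eta_j\le0.1\sigma_j$ for some $j\in J\setminus J_0$.

Interlacing gives $\lambda_j\ge\beta_j=\alpha_j+\sigma_j$, so (8) holds for this $j$ with $\alpha=\alpha_j$ and $\sigma=\sigma_j$. Lemma 2 allows us to add $j$ to $J_0$ while preserving properties 1–4. This proves the claim. After finitely many steps, we reach a pair $(M,X)$ with
$$\rho\ge\delta/125.$$

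Finally, we restore the spectrum. Let $M'$ be obtained from $M$ by replacing each $\lambda_k(M)$ with $\lambda_k$ and keeping the eigenvectors. Then $(M',X)\in\mathcal S$. By property 1, (7) and (14),
$$\|M'-M\|_{\rm tr}\le12\tau^2,\qquad\|M'-M\|_F\le\sqrt2\,\tau.$$
Properties 3 and 4, together with (13), give
$$\Delta(M',X)\le\delta-\frac{\rho}{2000}+12\tau^2,\qquad d\big((M',X),(M_1,X_1)\big)\le\sqrt\rho+2\sqrt2\,\tau.$$
Substituting these bounds into (11), we obtain
$$5\cdot10^{-4}\rho\le\tau\sqrt\rho+15\tau^2.$$
But $\tau^2=4\cdot10^{-10}\delta\le5\cdot10^{-8}\rho$, so the right-hand side is less than $3\cdot10^{-4}\rho$. This contradiction shows that $\delta=0$. □

The whole perturbation can be moved into the subspace or into the matrix.

**Theorem 6** *Let $A$, $\mathcal X$, $\alpha$ and $\beta$ be as in Theorem 5.*

*(a) If $L>0$, there is an $m$-dimensional subspace $\mathcal Y$ on which $A$ has the Ritz values $\beta_j$ and for which (4) holds.*

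*(b) There is a matrix $\hat A$, unitarily similar to $A$, that has the Ritz values $\beta_j$ on $\mathcal X$ and for which (5) holds.*

**PROOF.** Put $\delta=\sum_j|\alpha_j-\beta_j|$.

For (a), apply Theorem 5 with $\omega=\gamma$. Denote the resulting matrix and subspace by $\tilde A=UAU^*$ and $\tilde{\mathcal Y}$. Let $U_0$ be the block diagonal part of $U$ with respect to the eigenspaces of $A$. Then
$$\gamma\|U-U_0\|_F\le\|[A,U]\|_F=\|A-\tilde A\|_F.$$
Take a polar decomposition $U_0=V|U_0|$ with $V$ unitary and block diagonal. The singular values $s_k$ of $U_0$ lie in $[0,1]$, so
$$\|U-V\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=2\|U-U_0\|_F^2.$$
Replacing $U$ with $UV^*$, we may thus assume that $\|U-I\|_F\le\sqrt2\,\|A-\tilde A\|_F/\gamma$.

The Ritz values of $A$ on $\mathcal Y=U^*\tilde{\mathcal Y}$ are the $\beta_j$. Since $\|P_{\mathcal Y}-P_{\tilde{\mathcal Y}}\|_F\le\|U-I\|_F$, the Cauchy–Schwarz inequality gives
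$$\|P_{\mathcal X}-P_{\mathcal Y}\|_F\le\|P_{\mathcal X}-P_{\tilde{\mathcal Y}}\|_F+\frac{\sqrt2}{\gamma}\|A-\tilde A\|_F\le\sqrt{3C\delta/\gamma}.$$
This is (4).

For (b), the case $L=0$ is trivial. Otherwise, apply Theorem 5 with $\omega=L$. Let $U$ be a direct rotation [5] taking $\mathcal X$ to $\mathcal Y$. It consists of rotations in mutually orthogonal planes through the principal angles $\theta_j$, so
$$\|U-I\|_F^2=8\sum_j\sin^2(\theta_j/2)\le2\|P_{\mathcal X}-P_{\mathcal Y}\|_F^2.$$
The matrix $\hat A=U^*\tilde AU$ has the Ritz values $\beta_j$ on $\mathcal X$, and
$$\|\hat A-\tilde A\|_F=\|[\tilde A,U-I]\|_F\le L\|U-I\|_F.$$
Therefore
$$\|A-\hat A\|_F\le\|A-\tilde A\|_F+\sqrt2\,L\|P_{\mathcal X}-P_{\mathcal Y}\|_F\le\sqrt{3CL\delta}.\qquad\square$$

The absence of both the dimension and the spread from (3) permits a passage to unbounded operators. In the next statement only, all lists are in increasing order.

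**Corollary 7** *Let $A$ be a selfadjoint operator in an infinite-dimensional Hilbert space. Suppose that $A$ is bounded below and has compact resolvent, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Let $\alpha_1\le\dots\le\alpha_m$ be its Ritz values on an $m$-dimensional subspace $\mathcal X$ of its form domain. Let $\beta_1\le\dots\le\beta_m$ satisfy $\beta_j\ge\mu_j$. Then, for every $\omega>0$, the conclusion of Theorem 5 holds with $2C$ in place of $C$ and with $\tilde A-A$ of finite rank.*

**PROOF.** We may assume that $\alpha\ne\beta$. Let $\mathcal H_k$ be the span of the first $k$ eigenvectors, and let $\mathcal X_k$ be the orthogonal projection of $\mathcal X$ onto $\mathcal H_k$. These projections converge in the form norm. Hence $\dim\mathcal X_k=m$ for large $k$, $\|P_{\mathcal X_k}-P_{\mathcal X}\|_F\to0$, and the Ritz values on $\mathcal X_k$ tend to the $\alpha_j$.

Since $\mu_k\to\infty$, the list $\beta$ is admissible for $A|_{\mathcal H_k}$ when $k$ is large. Apply Theorem 5 to $A|_{\mathcal H_k}$ and $\mathcal X_k$, and extend $\tilde A$ by $A$ on $\mathcal H_k^\perp$. For sufficiently large $k$, the triangle inequality gives the assertion. □

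Our last consequence concerns the reconstruction of a matrix from two spectra; see [3] for this inverse problem.

**Corollary 8** *Let $T$ and $T'$ be Hermitian matrices of order $n\ge2$ whose eigenvalues lie in a common interval of length $\ell$. Let $B$ and $B'$ be their leading principal submatrices of order $n-1$, and put*
$$\delta=\sum_{k=1}^n|\lambda_k(T)-\lambda_k(T')|+\sum_{j=1}^{n-1}|\lambda_j(B)-\lambda_j(B')|.$$
*Then there is a unitary matrix $U$ of order $n-1$ such that*
$$\|T-(U\oplus1)^*T'(U\oplus1)\|_F^2\le4C\ell\delta.$$

**PROOF.** Replace the eigenvalues of $T$ with those of $T'$, keeping the eigenvectors, and call the result $A$. Then $\|T-A\|_F^2\le\ell\delta$. By (7), the Ritz values of $A$ on the first $n-1$ coordinates differ from the eigenvalues of $B'$ by at most $\delta$ in total. Theorem 6(b) gives a matrix $\hat A$ with the same two spectra as $T'$, and
$$\|T-\hat A\|_F^2\le(1+\sqrt{3C})^2\ell\delta\le4C\ell\delta.$$

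It remains to recall why the two spectra determine a matrix up to conjugation by $U\oplus1$. Write $T'=\begin{pmatrix}B'&r\\r^*&q\end{pmatrix}$, and let $r_\nu$ be the component of $r$ in the eigenspace of $B'$ for the eigenvalue $\nu$. The identity
$$\frac{\det(T'-t)}{\det(B'-t)}=q-t-\sum_\nu\frac{\|r_\nu\|^2}{\nu-t}$$
shows that the two spectra determine $q$ and all the norms $\|r_\nu\|$. The matrix $U$ can therefore be constructed separately on each eigenspace. □

## 5 Sharpness of the Bounds

We first show that, for every fixed nonscalar matrix, the factors $1/\gamma$ in (4) and $L$ in (5) cannot be improved except by an absolute constant.

**Theorem 9** *Let $A$ be Hermitian with $L>0$, let $0<\theta<\pi/2$, and write $\delta=\sum_j|\alpha_j-\beta_j|$.*

*(a) For a suitable $m$, there are a subspace $\mathcal X$ and an admissible list $\beta$, with $\delta=\gamma\sin^2\theta$, such that every $\mathcal Y$ on which $A$ has the Ritz values $\beta_j$ satisfies $\sum_j\sin^2\angle_j\{\mathcal X,\mathcal Y\}=\delta/\gamma$.*

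*(b) For $m=1$, there are a subspace $\mathcal X$ and an admissible $\beta_1$, with $\delta=L\sin^2\theta$, such that every $\hat A$ unitarily similar to $A$ with the Ritz value $\beta_1$ on $\mathcal X$ satisfies $\|A-\hat A\|_F^2\ge L\delta$.*

**PROOF.** Let $u_1,\dots,u_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$.

For (a), choose $m$ with $\lambda_m-\lambda_{m+1}=\gamma$. Put $\beta_j=\lambda_j$ and
$$\mathcal X=\operatorname{span}\{u_1,\dots,u_{m-1},\ u_m\cos\theta+u_{m+1}\sin\theta\}.$$
Then $\delta=\gamma\sin^2\theta$. By (6), the only possible subspace is $\mathcal Y=\operatorname{span}\{u_1,\dots,u_m\}$. Its only nonzero principal angle with $\mathcal X$ is $\theta$.

For (b), let $\mathcal X$ be spanned by $x=u_1\cos\theta+u_n\sin\theta$, and put $\beta_1=\lambda_1$. Then $\delta=L\sin^2\theta$. Necessarily $\hat Ax=\lambda_1x$, so
$$\|A-\hat A\|_F^2\ge\|(A-\lambda_1)x\|^2=L^2\sin^2\theta=L\delta.\qquad\square$$

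Letting $\theta\to0$ shows that the square-root dependence of the distances on $\delta$ is unavoidable.

The forward bounds of [10, 11] hold in every unitarily invariant norm. The converse bound allows much less freedom.

**Theorem 10** *Fix $\omega>0$. Any constant for which (3) holds in general is at least $1$. Moreover, (3) holds with no constant independent of the dimensions after either of the following changes:*

*(a) the Frobenius norms are replaced by Schatten $q$-norms with $1\le q<2$;*

*(b) the sum $\sum_j|\alpha_j-\beta_j|$ is replaced by the $\ell_p$ norm of $\alpha-\beta$ with $1<p\le\infty$.*

**PROOF.** By scaling, we may take $\omega=1$.

Let $n=2m$, let $A$ be an orthogonal projector of rank $m$, and put $\beta_j=1$ for all $j$. Choose $\mathcal X$ so that all its principal angles with the range of $A$ equal $\theta>0$. Then $\sum_j|\alpha_j-\beta_j|=m\sin^2\theta$. Any feasible $\tilde A$ and $\mathcal Y$ satisfy $\tilde A=P_{\mathcal Y}$. In the Schatten $q$-norm, therefore,
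$$\|A-\tilde A\|_{S_q}^2+\|P_{\mathcal X}-P_{\mathcal Y}\|_{S_q}^2\ge\tfrac12\|A-P_{\mathcal X}\|_{S_q}^2=\tfrac12(2m)^{2/q}\sin^2\theta.$$
For $q=2$, this shows that the constant is at least $1$. For $q<2$, letting $m\to\infty$ proves (a).

For (b), let $n=m+1$ and $A=\operatorname{diag}(1,1-1/m,\dots,1/m,0)$. Let $\mathcal X$ be the orthogonal complement of $w=n^{-1/2}(1,\dots,1)^T$, and put $\beta_j=\lambda_j$. Interlacing gives $|\alpha_j-\beta_j|\le1/m$. Hence the $\ell_p$ norm of $\alpha-\beta$ is at most $m^{1/p-1}$, which tends to zero.

Let $\tilde A$ and $\mathcal Y$ be feasible, and let $v$ be a unit normal to $\mathcal Y$. Comparing traces gives $(v,\tilde Av)=0$, so $\tilde Av=0$. Thus $(w,\tilde Aw)\le\sin^2\angle\{v,w\}$, and
$$\tfrac12=(w,Aw)\le\|A-\tilde A\|_2+\|P_{\mathcal X}-P_{\mathcal Y}\|_2^2.$$
The perturbation stays bounded away from zero even in the spectral norm. □

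## 6 Conclusions

- Every perturbation of the Ritz values that respects interlacing is attained by a nearby matrix with the same eigenvalues on a nearby subspace. The bound is independent of the dimensions and of the spectrum.
- The matrix can be kept fixed at the price of the smallest gap between distinct eigenvalues. The subspace can be kept fixed at the price of the spread.
- The bounds are optimal up to an absolute constant, and the $\ell_1$ norm of the changes cannot be replaced by any $\ell_p$ norm with $p>1$.
- The best constant in (3) lies between $1$ and $10^{10}$. We have not determined it.
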